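# An Inverse-Square Law and a Zero–One Law for Greedy Graph Coreset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Graph Coreset Selection (GGCS), proposed by Shen and Cloninger, repeatedly draws $s$ random Laplacian columns and keeps the one with the smallest absolute inner product with the sum of those already kept. We ask which distribution it samples from outside the balanced block model. We prove a non-asymptotic answer for every graph with comparable, slowly varying degrees and nearly positive semidefinite normalized adjacency matrix. Once $s$ is at least the squared degree ratio, nodes are sampled in inverse proportion to the *square* of their degree. On random geometric graphs with a positive definite connection function, small coresets therefore follow the data density $\rho$, while larger ones follow $1/\rho$. For a fixed smooth kernel, we show that equidistribution fails almost surely unless the kernel is both regular and positive semidefinite. For a class of analytic kernels, one negative eigenvalue, however small, produces the largest bias that any rule with $s$ candidates can have.

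## 1. Introduction

A graph coreset is a small set of nodes on which the average of a smooth signal can be estimated. Constructions based on diffusion or spectral information come with guarantees on general or geometric graphs (Vahidian et al., 2020; Cloninger and Mhaskar, 2021; Tran et al., 2026). Shen and Cloninger (2026) proposed a much cheaper method, GGCS, which reads a few Laplacian columns per step. They computed its expected scores for a deterministic selected set in a stochastic block model, and showed that these scores favor underrepresented clusters when degrees are balanced. They also observed evenly spread samples on random geometric graphs.

Related sampling rules are better understood. Kernel herding (Chen et al., 2010; Bach et al., 2012), greedy energy sequences (Brown and Steinerberger, 2019) and online thinning (Dwivedi et al., 2019) are designed around a prescribed target distribution. GGCS has no such target built in. Its interaction kernel is dictated by the graph and can be indefinite, and its score contains an absolute value. This raises a basic question: *what distribution does GGCS sample from?*

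Our contributions are the following.

- We prove an inverse-square degree law on deterministic graphs, with a non-asymptotic error bound and for every $s\ge2$. The proof also shows that dividing each column by its degree removes this bias.
- We deduce that on geometric graphs with a positive definite connection function, the sampling density switches from $\rho$ to $1/\rho$ as the coreset grows.
- We prove a zero–one law for equidistribution on smooth kernel graphs, and give conditions under which failure means maximal bias.

We use the conditional-gradient view of greedy sampling due to Bach et al. (2012). The closest precedent for the zero–one law is the work of Benaïm and Raimond (2005, Theorems 2.13 and 2.28) on self-interacting diffusions, where the uniform measure loses stability when an eigenvalue drops below $-1$. That analysis, like the non-convergence theorem of Pemantle (1990), linearizes a smooth vector field. The GGCS dynamics is discontinuous at the equilibrium, so it needs a different argument, and its threshold turns out to be $0$.

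**Organization.** Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the results, Section 5 gives examples, and Section 6 lists what remains open. Assumptions and proofs are in the appendices.

## 2. Preliminaries

### 2.1 Graph Laplacian and Band-limited Signals

Consider an undirected loopless graph on $n$ nodes, with weights $A_{ij}\in[0,1]$ and degrees $d_i>0$. Write
$$D=\operatorname{diag}(d_i),\qquad L=D-A,\qquad P=D^{-1}A,\qquad N=D^{-1/2}AD^{-1/2}.$$
The Paley–Wiener space $PW_\omega(L)$ is spanned by the eigenvectors of $L$ with eigenvalue at most $\omega$. The sample mean of a signal $f$ on a set $S$ is $\hat\mu_S=|S|^{-1}\sum_{i\in S}f_i$.

Inner products and the norms $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_1$ are taken with respect to a probability measure $\pi$. On a finite graph $\pi$ is uniform, so the population mean is $\langle f,1\rangle$.

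### 2.2 Densities Attainable with $s$ Candidates

Fix an integer $s\ge2$. Let $\mathcal P_s$ be the set of probability densities $g$ with respect to $\pi$ such that
$$\int_B g\,d\pi\le 1-(1-\pi(B))^s\qquad\text{for all measurable }B.\tag{1}$$
This is the condition of Border (1991) from auction theory. The set $\mathcal P_s$ is convex and contains $1$, and its elements are bounded by $s$. For bounded $v$, put
$$a(v)=\langle v,1\rangle-\min_{g\in\mathcal P_s}\langle v,g\rangle .$$
We use three elementary facts.

**Lemma 1 (Best of $s$ Candidates).**

1. A density in $\mathcal P_s$ minimizes $\langle v,\cdot\rangle$ if and only if (1) is an equality for every set $\{v\le c\}$. A point minimizing $v$ among $s$ independent $\pi$-samples has such a density, however ties are broken.
2. Every probability density with $\sup g\le s\inf g$ belongs to $\mathcal P_s$.
3. We have $a(v)\ge\frac12\|v-\langle v,1\rangle\|_1$ and $|a(v)-a(v')|\le s\|v-v'\|_1$.

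## 3. Greedy Graph Coreset Selection

### 3.1 The Selection Rule

Start from $S_0=\emptyset$ and let $\mathbf b_t=-L1_{S_t}$. At step $t+1$, GGCS draws a uniform set of $s$ candidates. Among those not yet selected, it adds one minimizing $|L_{:,j}^\top\mathbf b_t|$, with ties broken uniformly. If all candidates have already been selected, we redraw them. For $j\notin S_t$,
$$L_{:,j}^\top\mathbf b_t=(K1_{S_t})_j,\qquad K=D^2-L^2=DA+AD-A^2.\tag{2}$$

### 3.2 The Large-Graph Limit

Let $x_1,\dots,x_n$ be independent samples from a measure $\pi$ on a compact metric space. Let $A_{ij}=W(x_i,x_j)$ for $i\ne j$, where $W$ is a fixed symmetric kernel with values in $[0,1]$ that is continuous almost everywhere. Put $d(x)=\int W(x,y)\,d\pi(y)$ and
$$K(x,y)=(d(x)+d(y))W(x,y)-\int W(x,z)W(z,y)\,d\pi(z).$$
We call $(X_t)$ a *GGCS sequence* if $X_{t+1}$ minimizes $|\sum_{i\le t}K(\cdot,X_i)|$ among $s$ independent $\pi$-samples that are also independent of the past. Ties may be broken arbitrarily. Write $\mu_t=t^{-1}\sum_{i\le t}\delta_{X_i}$.

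Every subsequential limit in law of the selected locations, as $n\to\infty$, is a GGCS sequence. Indeed, Hoeffding's inequality gives $\max_{i\ne j}|K_{ij}/n-K(x_i,x_j)|\to0$ in probability. Moreover, the conditional law of the next candidate locations, given the graph and the past, tends to $\pi^{\otimes s}$.

## 4. Theoretical Analysis

### 4.1 The Inverse-Square Law

Our first result assumes no random graph model. It uses three parameters:
$$\kappa=\frac{d_{\max}}{d_{\min}},\qquad \eta=-\lambda_{\min}(N),\qquad \gamma^2=\frac1n\sum_{i,j}P_{ij}\log^2\frac{d_i}{d_j}.$$
Thus $\gamma$ measures how much the degree changes across a typical edge. No spectral gap or cluster structure is required. Define
$$g^*=\operatorname*{arg\,min}_{g\in\mathcal P_s}\ \sum_i d_i^2g_i^2 .$$

**Theorem 2 (Inverse-Square Degree Law).** Let $S$ be the output of $T$ steps of GGCS, and suppose that
$$\varepsilon:=\eta+\gamma+\sqrt{\frac{n}{Td_{\min}}}+\sqrt{\frac Tn}\le\frac12 .$$
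There is a constant $C$, depending only on $s$ and an upper bound for $\kappa$, such that
$$\mathbb E\ \frac1n\sum_j\left(\frac nT\cdot\frac{(A1_S)_j}{d_j}-g_j^*\right)^2\le C\varepsilon\tag{3}$$
and, for every signal $f$,
$$\mathbb E\,\big|\hat\mu_S-\langle f,g^*\rangle\big|\le C\left(\sqrt\varepsilon\,\|f\|+\|D^{-1}Lf\|\right).\tag{4}$$
The density $g^*$ is uniform if and only if the graph is regular. If $s\ge\kappa^2$, then $g_i^*\propto d_i^{-2}$, that is,
$$\langle f,g^*\rangle=\frac{\sum_i f_i/d_i^2}{\sum_i 1/d_i^2}.$$

By (3), most nodes $j$ have a fraction of about $g_j^*T/n$ of their neighbors in the coreset. For $f\in PW_\omega(L)$, the last term of (4) is at most $\omega\|f\|/d_{\min}$. So when $\eta$ and $\gamma$ are small and $n/d_{\min}\ll T\ll n$, GGCS estimates a degree-weighted mean of low-frequency signals.

If every column $L_{:,j}$ is replaced by $L_{:,j}/d_j$, the same proof gives (3) and (4) with $g^*\equiv1$. This correction needs no additional access to the graph.

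### 4.2 Reciprocal Density on Geometric Graphs

Now draw points from a density $\rho$ on the $m$-dimensional torus, and join two points with probability $k((x_i-x_j)/r)$. Assumption 1 in Appendix A gives the details. With $\hat k$ the Fourier transform of $k$, set
$$\eta_k=\sup_\xi\frac{-\hat k(\xi)}{\hat k(0)},\qquad \rho^\dagger=\frac{1/\rho}{\int 1/\rho}.$$

**Corollary 3 (Density Reversal).** Under Assumption 1, fix $s>(\max\rho/\min\rho)^2$ and a continuous function $f$, and let $n\to\infty$.

1. If $1\ll T\ll r^{-m}$, then $\hat\mu_S\to\int f\rho$ in probability.
2. If $r^{-m}\ll T\ll n$, then
$$\limsup_{n\to\infty}\ \mathbb E\Big|\hat\mu_S-\int f\rho^\dagger\Big|\le C_s\sqrt{\eta_k}\,\|f\|_\infty ,$$
where $C_s$ depends only on $s$.

If $k$ is positive definite, then $\eta_k=0$. If $k$ is the indicator of the unit ball, then $\eta_k=O(\sqrt m\,(2/e)^{m/2})$.

The reversal is therefore exact for positive definite $k$. For the usual hard-threshold graph, it holds up to an error that is exponentially small in the dimension.

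### 4.3 A Zero–One Law

For a fixed smooth kernel, we can determine when the bias vanishes exactly. Call $W$ *regular* if $d$ is constant, and view $W$ as an operator on $L^2(\pi)$.

**Theorem 4 (Zero–One Law for Equidistribution).** Under Assumption 2, the following hold for every $s\ge2$ and every GGCS sequence.

1. If $W$ is regular and positive semidefinite, then almost surely $\int f\,d\mu_t\to\int f\,d\pi$ for every eigenfunction $f$ of $W$ with nonzero eigenvalue. If $W$ is also injective, then $\mu_t\to\pi$ weakly, almost surely.
2. If $W$ is irregular or has a negative eigenvalue, then $\mathbb P(\mu_t\to\pi\text{ weakly})=0$.

A small negative eigenvalue has little effect on low-frequency signals, by Theorem 2. Its effect in total variation can nevertheless be extreme.

**Theorem 5 (Maximal Bias).** Under Assumptions 2 and 3, let $W$ be regular and have a negative eigenvalue. Almost surely, every weak limit point $\mu$ of $(\mu_t)$ has the following property. For each $u\in(0,1)$ there is a set $B$ with $\pi(B)=u$ and $\mu(B)=1-(1-u)^s$. Moreover,
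$$\sup_B|\mu(B)-\pi(B)|=\Big(1-\frac1s\Big)s^{-1/(s-1)}.$$

By (1), no rule choosing among $s$ independent candidates can have a limit farther from $\pi$. The distance is $1/4$ for $s=2$ and tends to $1$ as $s$ grows.

## 5. Examples

**A mean with the wrong sign.** On the circle with angle $\theta$, take $\rho\propto1+\frac12\cos\theta$, $k(x)=(1-|x|)_+$, $s=10$ and $f=\cos\theta$. The population mean tends to $1/4$. For $1/r\ll T\ll n$, Corollary 3 shows that the GGCS estimate tends to $\sqrt3-2\approx-0.27$.

**The unit square.** Shen and Cloninger test GGCS on uniform points in $[0,1]^2$, joined at distance at most $0.1$. This kernel is irregular because of the boundary. The proof of the irregular case of Theorem 4 needs no smoothness, so the associated GGCS sequence almost surely fails to equidistribute. Their experiment has about $1.5$ selected nodes per neighborhood, which is too few to probe this limit.

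**A discontinuous transition.** On the circle with uniform $\pi$, let $\theta$ be the angular distance and let
$$W=\frac12+\frac1{16}\Big(\cos\theta+\beta\cos2\theta+\sum_{l\ge3}10^{-l}\cos l\theta\Big),\qquad|\beta|\le\frac18 .$$
All these kernels are regular and decrease with distance. For every $\beta>0$, the sample equidistributes. For every $\beta<0$, it is maximally biased.

## 6. Conclusion and Future Work

When degrees vary slowly and the negative spectrum is small, GGCS samples from the attainable density that minimizes $\sum_i d_i^2g_i^2$. For fixed smooth kernels, exact equidistribution requires both regularity and positive semidefiniteness.

Three cases are not settled here. Theorem 2 gives no vanishing error for hard-threshold graphs in a fixed dimension. Theorem 4 does not cover regular discontinuous kernels, such as the disc kernel on the two-dimensional torus. Finally, our constants depend on $s$, so candidate sets that grow with $n$ need further analysis.

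## Appendix A. Model Assumptions

**Assumption 1 (Random Geometric Graph).** The points $x_i$ are independent, with a continuous positive density $\rho$ on $\mathbb R^m/\mathbb Z^m$. The function $k:\mathbb R^m\to[0,1]$ is even, measurable and supported in the unit ball, with $c_k=\int k>0$. Given the points, edges appear independently with probabilities $k((x_i-x_j)/r)$. The radius satisfies $r\to0$ and $nr^m/\log n\to\infty$.

**Assumption 2 (Smooth Kernel).** The space is a compact Riemannian manifold of dimension $m\ge1$ without boundary, and $\pi$ has a continuous positive density. The kernel $W$ is $C^\infty$, symmetric and $[0,1]$-valued, and $d>0$.

**Assumption 3 (Analytic Kernel with Nonnegative Scores).** The manifold is connected and real-analytic, $W$ is real-analytic, and $K\ge0$ pointwise. The last condition holds whenever $\max W\le2\min W$.

## Appendix B. Deferred Proofs

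### B.1 Proof of Lemma 1

The chosen point lies in $B$ only if some candidate does, so its density satisfies (1). For $B=\{v\le c\}$ the converse also holds, giving equality. The law of $v$ under this density is thus stochastically smallest over $\mathcal P_s$. Any other minimizer gives $v$ the same mean and hence the same law. This proves part 1.

For part 2, let $\pi(B)=u\in(0,1)$. Then $\int_Bg\,/\int_{B^c}g\le su/(1-u)$, so Bernoulli's inequality gives
$$\int_{B^c}g\,d\pi\ge\frac{1-u}{1+(s-1)u}\ge(1-u)^s.$$

For part 3, using only two candidates $Y_1,Y_2$ gives $a(v)\ge\frac12\mathbb E|v(Y_1)-v(Y_2)|$, and Jensen's inequality yields the lower bound. The Lipschitz bound follows from $|g-1|\le s$. ∎

### B.2 Proof of Theorem 2

The first-order condition for $g^*=1$ is $a(d^2)=0$, which by Lemma 1(3) means that the graph is regular. By Cauchy–Schwarz, the minimizer of $\sum_i d_i^2g_i^2$ over all densities is proportional to $d^{-2}$. By Lemma 1(2), it lies in $\mathcal P_s$ when $s\ge\kappa^2$.

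It remains to prove (3) and (4). Let $w_i=d_i/d_{\max}$, viewed also as a diagonal matrix. Put
$$Q=D^{-1}KD^{-1}=P+P^\top-PP^\top,\qquad Q_0=2N-N^2,\qquad h^*=wg^*.$$

**Step 1: Compare $Q$ with $Q_0$.** The matrices $P$, $P^\top$, $N$ and $w^{-1}Nw$ have entries $P_{ij}(d_i/d_j)^c$ with $|c|\le1$. Their row and column sums are at most $C$, so they are bounded on $\ell^2$ and $\ell^\infty$. The difference $B$ of any two of them satisfies $|B_{ij}|\le CP_{ij}|\log(d_i/d_j)|$. Jensen's inequality gives
$$\|Bh\|\le C\gamma\|h\|_\infty,\qquad\text{and hence}\qquad\|(Q-Q_0)h\|\le C\gamma\|h\|_\infty.\tag{5}$$
For an eigenvalue $\lambda\in[-\eta,1]$ of $N$, the number $q=\lambda(2-\lambda)$ lies in $[-3\eta,1]$ and satisfies $\lambda^2\le q^2\le q+12\eta$. Therefore
$$N^2\preceq Q_0^2\preceq Q_0+12\eta I.\tag{6}$$

**Step 2: The minimizer varies slowly.** Suppose $g_i^*>g_j^*$. Swapping these two coordinates gives another point of $\mathcal P_s$, and optimality along the joining segment gives $d_i^2g_i^*\le d_j^2g_j^*$. It follows that
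$$|g_i^*-g_j^*|\le C|\log(d_i/d_j)|\qquad\text{for all }i,j.$$
The same bound holds for $h^*$. Jensen's inequality, (5) and the identity $I-Q_0=(I-N)^2$ now yield
$$\|(I-P)g^*\|+\|(I-Q_0)h^*\|\le C\gamma.\tag{7}$$

**Step 3: Control the sampling noise.** Let $y_t=(n/t)1_{S_t}$ and $v_t=wQwy_t$, with $v_0=0$. By (2), the scores of unselected nodes are proportional to $|v_t|$. Let $g_t\in\mathcal P_s$ be the density of the minimizer of $|v_t|$ among $s$ independent uniform nodes, with uniform tie-breaking. Let $\tilde g_t$ be the conditional density of the node actually chosen at step $t+1$.

Since $T\le n/4$, we have $\tilde g_t\le2s$. Independent candidates are distinct and unselected except with probability at most $s(T+s)/n$. Coupling the two choices gives $\|\tilde g_t-g_t\|^2\le2s\|\tilde g_t-g_t\|_1\le CT/n$.

Set $\bar g_t=t^{-1}\sum_{u<t}g_u\in\mathcal P_s$. If $i_u$ is the node chosen at step $u$, then
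$$y_t-\bar g_t=\frac1t\sum_{u<t}\big(n1_{\{i_{u+1}\}}-\tilde g_u\big)+\frac1t\sum_{u<t}(\tilde g_u-g_u).$$
The first sum is a martingale. For $B\in\{P,Qw\}$, the bound $\sum_jA_{ij}^2\le d_i$ gives $\|B(n1_{\{i\}})\|^2\le Cn/d_{\min}$. Hence
$$\mathbb E\|B(y_t-\bar g_t)\|^2\le C\Big(\frac n{td_{\min}}+\frac Tn\Big).\tag{8}$$

**Step 4: Bound the energy.** Define
$$h_t=w\bar g_t,\qquad e_t=\langle h_t,Q_0h_t\rangle,\qquad e^*=\|h^*\|^2,\qquad\zeta_t=Qwy_t-Q_0h_t .$$
Since $g_t$ minimizes $\langle|v_t|,\cdot\rangle$ over $\mathcal P_s$,
$$\begin{aligned}
\langle Q_0h_t,wg_t\rangle&\le\langle|v_t|,g_t\rangle+s\|\zeta_t\|\le\langle|v_t|,g^*\rangle+s\|\zeta_t\|\\
&\le\langle|Q_0h_t|,h^*\rangle+2s\|\zeta_t\|\\
&\le\tfrac12\|Q_0h_t\|^2+\tfrac12e^*+2s\|\zeta_t\|\\
&\le\tfrac12(e_t+e^*)+C(\eta+\|\zeta_t\|).
\end{aligned}$$
The last line uses (6), which is what lets us handle the absolute value in the score. Now expand $(t+1)h_{t+1}=th_t+wg_t$ in the quadratic form and divide by $t+1$. This gives
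$$(t+1)e_{t+1}\le te_t+e^*+C(\eta+\|\zeta_t\|+1/t).$$
By (5) and (8), $\mathbb E\|\zeta_t\|+1/t\le C(\gamma+\sqrt{n/(td_{\min})}+\sqrt{T/n})$. Summing over $t$ and using $e_1\le C$, we obtain $\mathbb Ee_T\le e^*+C\varepsilon$.

**Step 5: Pass from energy to averages.** Let $z=h_T-h^*$. Optimality of $g^*$ gives $\langle h^*,z\rangle\ge0$. By (7),
$$e_T\ge e^*+2\langle h^*,z\rangle+\langle z,Q_0z\rangle-C\gamma .$$
Step 4 and (6) therefore give $\mathbb E\|Nz\|^2\le C\varepsilon$. Decompose
$$Py_T-g^*=P(y_T-\bar g_T)+(P-w^{-1}Nw)(\bar g_T-g^*)+w^{-1}Nz+(P-I)g^*.$$
The other three terms are controlled by (8), (5) and (7). This proves (3).

For (4), write
$$\hat\mu_S-\langle f,g^*\rangle=\langle f,Py_T-g^*\rangle+\langle f-P^\top f,y_T\rangle .$$
The first term is controlled by (3). Since $\mathbb Ey_T\le2s$ entrywise, the second has expected absolute value at most $2s\|f-P^\top f\|_1$. By the dual of (5), this is at most $2s\|D^{-1}Lf\|+C\gamma\|f\|$. ∎

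For the normalized columns $L_{:,j}/d_j$, the score of an unselected node is $|(Q1_{S_t})_j|$. All five steps then apply with $w\equiv1$ and $g^*\equiv1$.

### B.3 Proof of Corollary 3

For a bounded, even, compactly supported $\varphi$, let $A[\varphi]_{ij}=\varphi((x_i-x_j)/r)$, including the diagonal. Bernstein's inequality and a union bound give, uniformly in $i$ and with probability tending to one,
$$\sum_jA[\varphi]_{ij}=nr^m\Big(\rho(x_i)\int\varphi+o(1)\Big),\qquad d_i=nr^m\big(c_k\rho(x_i)+o(1)\big).\tag{9}$$

For part 1, a node farther than $2r$ from every selected point has score zero. By (9), at each step all candidates are of this kind with conditional probability $1-O(Tr^m)$. Each choice is therefore conditionally uniform up to $o(1)$ in total variation. Chebyshev's inequality for bounded martingale differences completes the proof.

For part 2, (9) and uniform continuity give $\kappa^2\le s$, $\gamma\to0$, $\|D^{-1}Lf\|\to0$ and $\langle f,g^*\rangle\to\int f\rho^\dagger$. It remains to bound $\eta$.

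Fix $\delta>0$. Choose a continuous, even, compactly supported probability density $\chi$ with $\hat\chi\ge0$ and $\int|k-k*\chi|\le\delta c_k$. The function $k*\chi+\eta_kc_k\chi$ has nonnegative Fourier transform, so its matrix is positive semidefinite. A symmetric matrix with absolute row sums at most $cd_i$ lies between $-cD$ and $cD$. Hence (9) gives
$$A[k]\succeq A[k-k*\chi]-\eta_kc_kA[\chi]\succeq-(\eta_k+\delta+o(1))D.$$
The matrix Bernstein inequality (Tropp, 2012), applied given the points, yields $\|A-A[k]\|_{\rm op}=O(\sqrt{nr^m\log n})=o(d_{\min})$ with high probability. Since $\delta$ is arbitrary, $\eta\le\eta_k+o(1)$. If $\eta_k<1/4$, apply (4) conditionally on the graph. Otherwise the claim is trivial, since the error is at most $2\|f\|_\infty$.

For the unit ball, $\hat k(\xi)/\hat k(0)=\Gamma(\nu+1)(2/|\xi|)^\nu\mathsf J_\nu(|\xi|)$, where $\nu=m/2$ and $\mathsf J_\nu$ is the Bessel function. Since $|\mathsf J_\nu|\le1$ and $\mathsf J_\nu>0$ on $(0,\nu]$, we get $\eta_k\le\Gamma(\nu+1)(2/\nu)^\nu$. Stirling's formula gives the stated bound. ∎

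### B.4 Proof of Theorem 4

Let $\mathcal F_t$ denote the past, and let $g_t\in\mathcal P_s$ be the conditional density of $X_{t+1}$. Constants below are deterministic and may depend on $W$, $\pi$ and $s$.

**Step 1: Irregular kernels.** Direct integration gives $\int K(x,y)\,d\pi(y)=d(x)^2$. If $\mu_t\to\pi$, then $|\int K(\cdot,y)\,d\mu_t(y)|\to d^2$ in $L^1(\pi)$ by bounded convergence. Lemma 1 gives $\langle d^2,g_t\rangle\to\langle d^2,1\rangle-a(d^2)$. By the strong law for bounded martingale differences, $\int d^2\,d\mu_t$ has the same limit almost surely on this event. Since $a(d^2)>0$, this contradicts $\mu_t\to\pi$.

This step uses only that $K$ is bounded, $d$ is continuous, and each $K(x,\cdot)$ is continuous almost everywhere. It therefore covers the unit square in Section 5.

From now on $d$ is constant. Put
$$J=\frac K{d^2}-1,\qquad U_t=\sum_{i\le t}J(\cdot,X_i),\qquad\mathcal E_t=\sum_{i,j\le t}J(X_i,X_j).$$
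The operator $J$ annihilates constants and equals $2(W/d)-(W/d)^2$ on their orthogonal complement. The function $U_t$ has mean zero, the score is proportional to $|t+U_t|$, and
$$\mathcal E_{t+1}=\mathcal E_t+2U_t(X_{t+1})+O(1).\tag{10}$$
Let $\mathcal G=\{\|U_t\|_\infty/t\to0\}$. By equicontinuity, $\mu_t\to\pi$ implies $\mathcal G$. Call $t$ a *positive time* if $t+U_t\ge0$ everywhere. At such a time $g_t$ minimizes $\langle U_t,\cdot\rangle$, so $\langle U_t,g_t\rangle=-a(U_t)$. On $\mathcal G$, all large times are positive.

Fix $\sigma>m/2$. The measures $\Xi_t=\sum_{u<t}(\delta_{X_{u+1}}-g_u\pi)$ form a martingale with bounded increments in the Sobolev space $H^{-\sigma}$. Convergence of $L^2$-bounded martingales and Kronecker's lemma give
$$\|\Xi_t\|_{H^{-\sigma}}=o(t^{0.6})\quad\text{almost surely}.\tag{11}$$
In particular, every weak limit point of $(\mu_t)$ has a density in $\mathcal P_s$.

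**Step 2: Positive semidefinite kernels.** Here $0\preceq J\preceq I$. Mercer's expansion gives $\|U_t\|^2\le\mathcal E_t$ and $\|U_t\|_\infty^2\le C\mathcal E_t$. For every $t\ge1$,
$$t+\langle U_t,g_t\rangle\le\langle|t+U_t|,g_t\rangle\le\langle|t+U_t|,1\rangle\le\sqrt{t^2+\mathcal E_t}\le t+\frac{\mathcal E_t}{2t}.$$
By (10), $\mathbb E[\mathcal E_{t+1}\mid\mathcal F_t]\le(1+1/t)\mathcal E_t+C$. Thus $t^{-3/2}\mathcal E_t+C\sum_{u>t}u^{-3/2}$ is a nonnegative supermartingale. It is almost surely bounded, so $\mathcal G$ holds almost surely.

If $f\perp1$ and $Wf=d\lambda f$ with $\lambda\ne0$, then $\langle U_t,f\rangle/t=\lambda(2-\lambda)\int f\,d\mu_t$. Hence $\int f\,d\mu_t\to0$. Also, every limit density $g$ satisfies $Jg=0$, which forces $g=1$ when $W$ is injective. This proves part 1.

To prove part 2, we show that a negative eigenvalue implies $\mathbb P(\mathcal G)=0$. We first show that on $\mathcal G$, the unnormalized potential $U_t$ returns to a bounded set infinitely often. At each return, a bounded number of unlucky draws can then prevent convergence.

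**Step 3: Convergence forces bounded returns.** Put $\alpha_t=1+a(U_t)$ and $\Sigma_t=\sum_{u<t}\alpha_u\ge t$. Lemma 1(3) gives $\|U_t\|_{H^{-\sigma}}\le C\|U_t\|_1\le C\alpha_t$, and smoothness gives $\|U_t\|_{H^{19\sigma}}\le Ct$. By Sobolev interpolation,
$$\|U_t\|_\infty\le C\|U_t\|_{H^\sigma}\le Ct^{0.1}\alpha_t.\tag{12}$$
Since $|\alpha_{u+1}-\alpha_u|\le C$, telescoping gives $\alpha_u^2\le C\Sigma_{u+1}$. The martingale
$$M_t=\sum_{u<t}\big(U_u(X_{u+1})-\langle U_u,g_u\rangle\big)$$
therefore has squared increments at most $C\alpha_u\Sigma_{u+1}^{0.7}$. The variable $\Sigma_{u+1}$ is $\mathcal F_u$-measurable, and $\sum_u\alpha_u\Sigma_{u+1}^{-1.1}\le C$. Martingale convergence and Kronecker's lemma give $M_t=o(\Sigma_t^{0.9})$. By (10), almost surely on $\mathcal G$ and for all large $t$,
$$-\mathcal E_t\ge2\Sigma_t-Ct-\Sigma_t^{0.9}.$$
On the other hand, $\mathcal E_t=\sum_{u<t}\langle U_t,g_u\rangle+\int U_t\,d\Xi_t$. Each term of the sum is at least $-a(U_t)$. So (11) and (12) give, for all large $t$,
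$$-\mathcal E_t\le(t+t^{0.7})\alpha_t .$$
Combining the two bounds, there is a deterministic $C_1$ such that, eventually on $\mathcal G$,
$$\frac{\Sigma_{t+1}}{\Sigma_t}\ge1+\frac1t\Big(2-\frac{C_1t}{\Sigma_t}-3t^{-0.1}\Big).\tag{13}$$

Suppose that $\Sigma_t\ge4C_1t$ at one sufficiently large time. Then the right side of (13) is at least $1+1.5/t$, so this inequality persists and $\liminf\Sigma_t/t^{1.5}>0$. Substituting back into (13) gives $\Sigma_{t+1}/\Sigma_t\ge1+2/t-O(t^{-1.1})$. Hence $\liminf\Sigma_t/t^2>0$, which is impossible because $\alpha_t=o(t)$ on $\mathcal G$. Therefore $\Sigma_t<4C_1t$ eventually, and
$$\text{almost surely on }\mathcal G,\qquad\alpha_t\le5C_1\ \text{ infinitely often}.\tag{14}$$

**Step 4: A descent inequality.** For $g\in\mathcal P_s$, define the gap
$$\Delta(g)=\langle g,Jg\rangle+a(Jg)\ge0.$$
Suppose that $Z_l/l\in\mathcal P_s$ and $\|U-JZ_l\|_1\le l^{2/3}$. Let $g$ minimize $\langle U,\cdot\rangle$ over $\mathcal P_s$, and put $Z_{l+1}=Z_l+g$. Then
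$$\langle JZ_l,g\rangle\le-a(JZ_l)+2sl^{2/3}=\frac{\langle Z_l,JZ_l\rangle}l-l\,\Delta(Z_l/l)+2sl^{2/3}.$$
Write $F_l=\langle Z_l,JZ_l\rangle/(l(l+1))$. Expanding the quadratic form gives
$$F_{l+1}\le F_l-\frac{\Delta(Z_l/l)}{3l}+Cl^{-4/3}.\tag{15}$$

**Step 5: Escape from a bounded return.** Let $\phi$ be an eigenfunction of $W$ with negative eigenvalue. It is continuous and orthogonal to constants, and its eigenvalue for $J$ is also negative. For small $\tau>0$, Lemma 1(2) gives $p=1+\tau\phi\in\mathcal P_s$. Write $\langle p,Jp\rangle=-4c<0$.

Let $\ell$ be a large integer, independent of $t$. Sampling independently from $p$ shows that there are points $z_1,\dots,z_\ell$ with
$$\Big\|\sum_{i\le\ell}J(\cdot,z_i)-\ell Jp\Big\|<C\sqrt\ell .$$
This remains true when each $z_i$ moves within a small ball $B_i$.

Condition on $\mathcal F_t$ and suppose $\alpha_t\le5C_1$, so that $\|U_t\|_1\le10C_1$. With probability $\delta=\prod_i\pi(B_i)^s>0$, all candidates at step $t+i$ lie in $B_i$, for every $i\le\ell$. On this event, set
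$$Z_l=\ell p+\sum_{u=\ell}^{l-1}g_{t+u},\qquad l\ge\ell .$$
Then $U_{t+l}-JZ_l$ is a term of $L^1$-norm $O(\sqrt\ell)$ plus an $L^2(\pi)$-valued martingale with bounded increments that vanishes at $l=\ell$. By Doob's inequality on dyadic intervals, the norm of this martingale ever exceeds $l^{2/3}/2$ with probability at most $C\ell^{-1/3}$. So for large $\ell$, with total conditional probability at least $\delta/2$,
$$\|U_{t+l}-JZ_l\|_1\le l^{2/3}\qquad\text{for all }l\ge\ell .$$
If, in addition, all times from $t$ onward are positive, then (15) applies for every $l\ge\ell$. Since $F_\ell\le-2c$, taking $\ell$ large ensures $F_l\le-c$ for all $l\ge\ell$. Then $\|JZ_l\|_1\ge cl/s$, and $\mathcal G$ fails.

Let $\mathcal G_j$ be the event that $\mathcal G$ holds and all times from $j$ onward are positive. We have shown that
$$\mathbb P(\mathcal G_j\mid\mathcal F_t)\le1-\delta/2\qquad\text{whenever }t\ge j\text{ and }\alpha_t\le5C_1 .$$
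By (14), this occurs infinitely often, almost surely on $\mathcal G_j$. By Lévy's zero–one law, the same conditional probability tends to $1$ almost surely on $\mathcal G_j$. Hence $\mathbb P(\mathcal G_j)=0$ for every $j$, and $\mathbb P(\mathcal G)=0$. ∎

### B.5 Proof of Theorem 5

Since $K\ge0$, every time is positive. Put $Z_t=\sum_{u<t}g_u$ and $\bar g_t=Z_t/t$. By (11), $\|U_t-JZ_t\|_\infty=o(t^{0.6})$, so (15) holds for all large $t$. The bounded sequence $F_t$ therefore converges to some $F_\infty$, and $\sum_t\Delta(\bar g_t)/t<\infty$. As $|\Delta(\bar g_{t+1})-\Delta(\bar g_t)|\le C/t$, it follows that $\Delta(\bar g_t)\to0$. Consequently $a(J\bar g_t)\to-F_\infty$.

If $F_\infty=0$, then Lemma 1(3) and equicontinuity imply $\mathcal G$, which has probability zero by Appendix B.4. Hence $F_\infty<0$ almost surely.

Let $\mu=g\pi$ be a weak limit point of $(\mu_t)$. Along the corresponding subsequence, $J\bar g_t\to Jg$ uniformly. Thus $\Delta(g)=0$ and $a(Jg)=-F_\infty>0$. The function $Jg$ is therefore nonconstant. It is also real-analytic, so its level sets are null, and the sets $\{Jg\le c\}$ take every measure $u\in(0,1)$.

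The identity $\Delta(g)=0$ says that $g$ minimizes $\langle Jg,\cdot\rangle$ over $\mathcal P_s$. By Lemma 1(1), inequality (1) is an equality on all these sublevel sets. Since (1) also bounds $\mu(B)$ for every other set,
$$\sup_B|\mu(B)-\pi(B)|=\max_{0\le u\le1}\big(1-(1-u)^s-u\big)=\Big(1-\frac1s\Big)s^{-1/(s-1)}.\qquad∎$$
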